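# A Short Proof of the Triangular Motion Bound for Unicycle Control with Angular Feedback Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple region that contains the future path of a robot makes collision checking cheap. For the bidirectional unicycle controller based on angular feedback linearization, Tarshahani, İşleyen, and Arslan showed that a triangle is such a region whenever the linear gain does not exceed the angular gain. Its vertices are the start, the goal, and the point where the initial and final heading lines meet. In this paper, we give a short, self-contained proof of their theorem. The bearing of the goal is monotone, which accounts for two sides of the triangle, and the sign of one derivative accounts for the third. No invariance theorem, boundary case analysis, or convergence result is needed. The proof applies whenever the total turning is less than $\pi$ in magnitude. We also show that this condition is necessary for the trajectory to lie in any triangle with the start and the goal among its vertices.

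## I. Introduction

A mobile robot that moves under feedback among obstacles needs to know in advance how much room its motion will take. A closed-form bound on the trajectory answers this question without simulation. Since safety guarantees rest on such a bound, its proof should be easy to verify.

In this paper, we revisit the main result of Tarshahani, İşleyen, and Arslan, the triangular motion bound [1, Proposition 2]. We regard their triangle as a sector at the goal, cut off by the initial heading line. The robot stays in the sector because its bearing sweeps monotonically from one side of the sector towards the other. It never crosses the initial heading line because it turns in one direction by less than $\pi$.

### A. Motivation and Relevant Literature

The controller of [1] combines a distance-decreasing linear velocity [2] with angular feedback linearization [3]. Related controllers admit conic [4], triangular [5], and four-point convex hull [6] motion bounds. The proofs in [1], [5], and [6] use Nagumo's sub-tangentiality condition [7], which requires checking the velocity on the boundary of the proposed set.

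The only proof of the present bound that we know in the literature is the one in [1]. It computes the total turning, relates the initial and final heading errors, and locates the third vertex by the law of sines. It then examines the boundary of the triangle case by case. One edge requires the total turning formula to be reapplied at the current state, and the other two require a comparison of angles.

Another possible route is the classical fact that a convex arc turning by less than $\pi$ lies in the triangle formed by its chord and its end tangents (see [8] for background on convex curves). That fact carries the geometric content of the theorem, so it would have to be proved as well. One would also have to show that the trajectory is a convex arc that ends at the goal with the expected tangent.

Our argument needs none of these boundary or convexity steps. Its ingredients are standard. Polar coordinates are a classical tool for unicycles [2], [9], [10], and the use of a monotone linear function is an elementary barrier argument. The heading error decay, the sine integral formula, and the triangle itself all appear in [1], and we rederive them to keep the paper self-contained. Our contribution is the containment argument and the exact range in which the bound holds.

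### B. Contributions and Organization of the Paper

Section II recalls the controller and writes the closed-loop position dynamics as one complex equation. Section III states the bearing formula and the triangular bound. The bound covers all the initial states and gains of [1, Proposition 2], including backward motion and a goal located exactly to the side of the robot. Section IV shows that the hypothesis on the total turning is sharp, and Section V concludes. The proofs are in Appendix I and rely on no cited result.

## II. Unicycle Dynamics & Control

In this section, we restate the setting of [1] in complex notation, which treats forward and backward motion together.

### A. Kinematic Unicycle Robot Model

We identify $\mathbb{R}^2$ with $\mathbb{C}$. A unicycle with position $x\in\mathbb{C}$, orientation $\theta$, and velocity inputs $v,\omega\in\mathbb{R}$ obeys

$$\dot x=v\,e^{i\theta},\qquad \dot\theta=\omega. \tag{1}$$

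Along a trajectory, $\theta$ varies continuously in $\mathbb{R}$ and is not reduced modulo $2\pi$.

### B. Unicycle Control via Angular Feedback Linearization

Fix a goal $x^*\in\mathbb{C}$ and write $z:=x^*-x$. The heading error is

$$\psi:=\arctan\frac{\operatorname{Im}(ze^{-i\theta})}{\operatorname{Re}(ze^{-i\theta})}\in\left[-\tfrac{\pi}{2},\tfrac{\pi}{2}\right], \tag{2}$$

where $\arctan(\pm\infty)=\pm\frac{\pi}{2}$, and $\psi:=0$ if $z=0$. For gains $\kappa_v,\kappa_\omega>0$, the bidirectional controller of [1] is

$$v=\kappa_v\operatorname{Re}(ze^{-i\theta}),\qquad \omega=\kappa_\omega\psi+\frac{\kappa_v}{2}\sin 2\psi. \tag{3}$$

A closed-loop trajectory is a differentiable solution of (1) and (3) on $[0,\infty)$, with right derivatives at $t=0$. A subscript $0$ denotes an initial value.

By (2), we can write

$$z=\rho\,e^{i(\theta+\psi)}\quad\text{with }\rho\in\mathbb{R}, \tag{4}$$

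where $\rho$ is negative when the goal is behind the robot. Hence $v=\kappa_v\rho\cos\psi$, and for either sign of $\rho$,

$$\dot z=-\kappa_v\cos\psi\;e^{-i\psi}\,z. \tag{5}$$

In particular, $\frac{d}{dt}|z|^2=-2\kappa_v|z|^2\cos^2\psi$. Thus $|z|$ is nonincreasing and $e^{\kappa_vt}|z|$ is nondecreasing. A robot that starts at the goal stays there, and any other robot has $z(t)\neq0$ for all $t$.

## III. Unicycle Total Turning and Motion Prediction

In this section, we follow the line of sight to the goal and read the triangular bound from its rotation.

### A. Unicycle Bearing and Total Turning

Let $\operatorname{Si}(s):=\int_0^s\frac{\sin u}{u}\,du$, and define

$$\beta:=\frac{\kappa_v}{2\kappa_\omega}\operatorname{Si}(2\psi_0),\qquad \Theta:=\psi_0+\beta. \tag{6}$$

Both have the sign of $\psi_0$. For $x_0\neq x^*$, we use the normalized position

$$w:=\frac{x^*-x}{x^*-x_0}=r\,e^{i\varphi},\qquad r>0, \tag{7}$$

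where the *bearing* $\varphi$ is continuous in time and $\varphi(0)=0$. This change of coordinates is a similarity that sends the goal to $0$ and the start to $1$. Equation (5) holds with $w$ in place of $z$.

**Lemma 1** (Monotone Bearing) *For any $\kappa_v,\kappa_\omega>0$ and any initial state with $x_0\neq x^*$, the closed-loop trajectory satisfies*

$$\psi(t)=\psi_0e^{-\kappa_\omega t},\qquad \theta(t)-\theta_0=\psi_0-\psi(t)+\varphi(t), \tag{8}$$

*and $\varphi(t)$ moves monotonically from $0$ to the limit $\beta$. In particular, the total turning $\lim_{t\to\infty}\theta(t)-\theta_0$ equals $\Theta$.*

*Proof.* See Appendix I-A. ∎

The last assertion is [1, Proposition 1]. Since $\operatorname{Si}$ is odd and increasing on $[-\pi,\pi]$, we have

$$|\Theta|\le\frac{\pi}{2}+\frac{\kappa_v}{2\kappa_\omega}\operatorname{Si}(\pi), \tag{9}$$

with equality when $|\psi_0|=\frac{\pi}{2}$. As $\operatorname{Si}(\pi)<\pi$, the condition $\kappa_v\le\kappa_\omega$ gives $|\Theta|<\pi$ for every initial state.

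### B. Unicycle Motion Range Prediction

For $0<|\Theta|<\pi$, define $\widehat x:=x^*-\widehat w\,(x^*-x_0)$, where

$$\widehat w:=\frac{\sin\psi_0}{\sin\Theta}\,e^{i\beta}=1-\frac{\sin\beta}{\sin\Theta}\,e^{-i\psi_0}. \tag{10}$$

The two expressions agree by the addition formula for $\sin(\psi_0+\beta)$.

By (4), in the coordinates (7), the initial heading line passes through $1$ with direction $e^{-i\psi_0}$. The final heading line, which is the line through the goal with orientation $\theta_0+\Theta$, passes through $0$ with direction $e^{i\beta}$. Hence $\widehat x$ is the intersection point of these lines, as in [1, Eq. (17a)]. If $\psi_0=0$, the two lines coincide, and $\widehat x$ may be chosen anywhere on them.

**Proposition 1** (Triangular Motion Bound) *Let $\kappa_v,\kappa_\omega>0$ and suppose $|\Theta|<\pi$, which holds for every initial state and goal if $\kappa_v\le\kappa_\omega$. Then the closed-loop trajectory of (1) and (3) satisfies*

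$$x(t)\in\operatorname{conv}(x_0,x^*,\widehat x)\qquad\forall t\ge0. \tag{11}$$

*Proof.* See Appendix I-B. ∎

For $\psi_0>0$, the proof uses only (5) and the inequalities $0\le\psi\le\psi_0$ and $0\le\varphi\le\beta$. It does not use convexity of the path or convergence to the goal.

## IV. Tightness and Control Gain Selection

In this section, we show that the hypothesis of Proposition 1 cannot be weakened. This part is not needed for the proof of the bound.

**Proposition 2** (Smallest Triangle on the Start–Goal Segment) *Let $\kappa_v,\kappa_\omega>0$ and $\psi_0\neq0$. If a triangle $\operatorname{conv}(x_0,x^*,p)$ contains $x(t)$ for all $t\ge0$, then $|\Theta|<\pi$ and*

$$\operatorname{conv}(x_0,x^*,\widehat x)\subseteq\operatorname{conv}(x_0,x^*,p).$$

*Proof.* See Appendix I-C. ∎

By (9) and Propositions 1 and 2, every closed-loop trajectory lies in a triangle with $x_0$ and $x^*$ among its vertices if and only if

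$$\frac{\kappa_v}{\kappa_\omega}<\frac{\pi}{\operatorname{Si}(\pi)}\approx1.696. \tag{12}$$

## V. Conclusions

In this paper, we prove the triangular motion bound of [1] from two monotone quantities: the bearing of the goal and the distance from the initial heading line. The proof extends the admissible gains from $\kappa_v\le\kappa_\omega$ to the range (12). This range is exact for triangles built on the start–goal segment.

The containment argument needs only upper and lower bounds on the heading error and the bearing. A natural next step is to apply it to controllers whose total turning can be estimated but has no closed form.

## References

[1] A. Tarshahani, A. İşleyen, and Ö. Arslan, "Total turning and motion range prediction for safe unicycle control," arXiv:2311.12532, 2023.

[2] A. Astolfi, "Exponential stabilization of a wheeled mobile robot via discontinuous control," *Journal of Dynamic Systems, Measurement, and Control*, vol. 121, no. 1, 1999.

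[3] S.-O. Lee, Y.-J. Cho, M. Hwang-Bo, B.-J. You, and S.-R. Oh, "A stable target-tracking control for unicycle mobile robots," in *IEEE/RSJ International Conference on Intelligent Robots and Systems*, 2000.

[4] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Feedback motion prediction for safe unicycle robot navigation," arXiv:2209.12648, 2022.

[5] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Adaptive headway motion control and motion prediction for safe unicycle motion design," arXiv:2304.02760, 2023.

[6] A. İşleyen, A. Kadu, R. van de Molengraft, and Ö. Arslan, "Adaptive dual-headway unicycle pose control and motion prediction for optimal sampling-based feedback motion planning," arXiv:2412.10350, 2024.

[7] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, 1999.

[8] A. Petrunin and S. Zamora Barrera, "What is differential geometry: Curves and surfaces," arXiv:2012.11814, 2020.

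[9] M. Aicardi, G. Casalino, A. Bicchi, and A. Balestrino, "Closed loop steering of unicycle like vehicles via Lyapunov techniques," *IEEE Robotics & Automation Magazine*, vol. 2, no. 1, 1995.

[10] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstic, "Nonholonomic robot parking by feedback – Part I: Modular strict CLF designs," arXiv:2511.15119, 2025.

## Appendix I. Proofs

### A. Proof of Lemma 1

*Proof.* By (5),

$$\dot\varphi=\operatorname{Im}(\dot w/w)=\frac{\kappa_v}{2}\sin2\psi.$$

The differentiable function $\chi:=\psi_0+\varphi-(\theta-\theta_0)$ equals $\psi$ modulo $\pi$ by (4). By (3), it satisfies $\dot\chi=-\kappa_\omega\psi$.

We have $|\chi|<\frac{\pi}{2}$ for small $t>0$. This follows from continuity if $|\psi_0|<\frac{\pi}{2}$, and from $\dot\chi(0)=-\kappa_\omega\psi_0$ otherwise. As long as $|\chi|<\frac{\pi}{2}$, we have $\chi=\psi$, so $\dot\chi=-\kappa_\omega\chi$ and $|\chi|$ cannot grow. Therefore $\psi=\chi=\psi_0e^{-\kappa_\omega t}$ for all $t\ge0$, which is (8).

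It follows that $\dot\varphi$ never changes sign. If $\psi_0=0$, then $\varphi\equiv0=\beta$. Otherwise, the substitution $u=2\psi_0e^{-\kappa_\omega t}$ gives

$$\lim_{t\to\infty}\varphi(t)=\frac{\kappa_v}{2}\int_0^\infty\sin\!\left(2\psi_0e^{-\kappa_\omega t}\right)dt=\frac{\kappa_v}{2\kappa_\omega}\operatorname{Si}(2\psi_0)=\beta. \qquad ∎$$

Conversely, (8) and the linear equation (5) define functions that satisfy (4) and solve (1) and (3). The closed-loop trajectory therefore exists and is unique, even when it starts on the discontinuity $|\psi_0|=\frac{\pi}{2}$ of the controller.

### B. Proof of Proposition 1

*Proof.* If $\psi_0=0$, then $z(t)=e^{-\kappa_vt}z_0$, so $x(t)$ lies on the segment from $x_0$ to $x^*$. Otherwise we may assume $\psi_0>0$, since conjugating $w$ and $\widehat w$ amounts to reversing the signs of $\psi,\varphi,\beta,\Theta$.

By Lemma 1, $0\le\varphi\le\beta<\pi$. Thus $w$ lies in the sector spanned by $1$ and $\widehat w$, that is,

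$$w=a+b\,\widehat w\qquad\text{with }a,b\ge0.$$

The real-linear function $\ell(w):=\operatorname{Im}(e^{i\psi_0}w)/\sin\psi_0$ satisfies $\ell(1)=\ell(\widehat w)=1$, so $a+b=\ell(w)$. By (5),

$$\frac{d}{dt}\,\ell(w)=-\frac{\kappa_v\,r\cos\psi}{\sin\psi_0}\,\sin(\psi_0-\psi+\varphi)\le0,$$

because $0\le\psi_0-\psi+\varphi\le\psi_0+\beta<\pi$. Hence $a+b\le\ell(w(0))=1$, and

$$x(t)=a\,x_0+b\,\widehat x+(1-a-b)\,x^*$$

is a convex combination. ∎

### C. Proof of Proposition 2

*Proof.* As above, assume $\psi_0>0$. In the coordinates (7), the given triangle is $T=\operatorname{conv}(0,1,q)$ for some $q\in\mathbb{C}$. For small $t>0$ we have $0<\varphi(t)<\pi$, so $\operatorname{Im}w(t)>0$ and therefore $\operatorname{Im}q>0$. Let $A$ and $B$ be the interior angles of $T$ at $1$ and $0$, respectively. Then $A+B<\pi$.

Every nonzero point of $T$ has an argument in $[0,B]$. Since $\varphi$ is continuous and starts at $0$, it stays in $[0,B]$. Letting $t\to\infty$ gives $\beta\le B$.

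Every $y\in T\setminus\{1\}$ satisfies $\arg(1-y)\in[-A,0]$. By (5),

$$1-w(t)=\int_0^t\kappa_v\,r\cos\psi\;e^{i(\varphi-\psi)}\,ds.$$

The weight $\kappa_vr\cos\psi$ is positive for $s>0$, and $\varphi-\psi\to-\psi_0$ as $s\to0$. Hence $\arg(1-w(t))\to-\psi_0$ as $t\to0^+$, which gives $\psi_0\le A$.

Consequently, $\Theta=\psi_0+\beta\le A+B<\pi$. By (10), the triangle $\operatorname{conv}(0,1,\widehat w)$ lies above the base $[0,1]$, with angles $\psi_0\le A$ at $1$ and $\beta\le B$ at $0$. It is therefore contained in $T$. ∎
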